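# A Simple Proof That Distribution Verification Characterizes One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identity testing asks whether given samples were drawn from a known distribution. For distributions on bit strings, this takes exponentially many samples in general. Cavalar, Goldin, Gray, Hiroka and Morimae studied the case where the samples, possibly correlated, come from an efficient uniform algorithm. They proved that all classically efficiently samplable distributions can then be verified efficiently if and only if infinitely-often one-way functions do not exist.

We give a short proof of this theorem. Our verifier hides the given tuple of samples in a lineup of honest tuples, and rejects if a solver built from an inverter picks it out.

- Correctness holds by symmetry. Security follows from one Hoeffding bound and one hashing lemma.
- The verifier is constructed from the definition of one-way functions. We use no Kolmogorov complexity, and no theorem on probability estimation or distributional inversion.
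- The argument also gives short proofs of the known upper bounds for quantumly samplable distributions.

## 1 Introduction

Suppose that we receive strings $x_1,\dots,x_s$ and are told that they are independent samples from a known distribution $\mathcal D$. Checking this claim is the identity testing problem. On a domain of size $N$ it needs $\Theta(\sqrt N)$ samples in the worst case [Pan08, VV17], which is exponential in the length of the strings.

Cavalar, Goldin, Gray, Hiroka and Morimae [CGG+25] avoid this bound by assuming that the strings come from a time-bounded uniform algorithm. They call $\mathcal D$ *adaptively-verifiable* if a verifier accepts polynomially many honest samples, but catches every such algorithm whose average marginal is far from $\mathcal D$. The algorithm may correlate its outputs arbitrarily.

Their main theorem characterizes efficient verification by one-way functions (OWFs). One direction is a short argument with pseudorandom generators. The substantial direction builds a verifier from the non-existence of OWFs. Both known approaches to it, [CGG+25] and [CGG+26], start from theorems that turn an inverter into a much stronger tool, and then build a statistical test on that tool. This suggests the following question:

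*Is there a short route from an ordinary inverter to a verifier?*

### 1.1 Our Contributions

We give such a route.

**Classical distributions.** We prove the following theorem in Section 4.

**Theorem 1.1** ([CGG+25, Theorems 1.3 and 1.7]). *If infinitely-often OWFs do not exist, then each PPT-samplable distribution has a PPT adaptive verifier. If they exist, then no PPT-samplable distribution of Shannon entropy $n^{\Omega(1)}$ has a PPT verifier, adaptive or selective.*

Our contribution is the proof of the first statement. Its only cryptographic ingredient is Yao's amplification lemma, which we prove in Appendix A. We obtain the same security bound as [CGG+25]. For error $n^{-c}$, we need $n^{2c}(\log n)^2$ samples where they use more than $n^{4c}$, and our verifier does not depend on the distance parameter.

For the second statement we follow [CGG+25] and claim no novelty.

**Oracle bounds and quantum distributions.** A few more lines recover the next two results.

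**Theorem 1.2** ([CGG+25, Theorems 1.1 and 1.2]). *An $\mathbf{NP}$ oracle suffices to adaptively verify any PPT-samplable distribution in probabilistic polynomial time. A $\mathbf{PP}$ oracle suffices to adaptively verify any QPT-samplable distribution in deterministic polynomial time.*

**Theorem 1.3** (cf. [CGG+26, Theorem 1.5]). *If infinitely-often distributional one-way puzzles do not exist, then each QPT-samplable distribution has a QPT adaptive verifier.*

Adversaries are classical in the statements about PPT samplers, and quantum in those about QPT samplers.

### 1.2 Technical Overview

**The lineup.** Given $X=(x_1,\dots,x_s)$, the verifier draws $k-1$ honest tuples and inserts $X$ among them at a random position. It asks a solver for that position, and rejects if the answer is right. When $X$ is honest, the lineup is independent of the position. Hence every solver causes rejection with probability at most $1/k$.

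**Why a cheater is picked out.** Suppose that the adversary's average marginal is $\epsilon$-far from $\mathcal D$. With probability nearly $\epsilon$, its tuple lies in a set $B$ that honest tuples hit with negligible probability. If $X\in B$, then any wrong answer asserts that an honest tuple fell in $B$.

It is therefore enough to have a solver that rarely gives answers of a negligibly likely kind. One solver serves all adversaries, because we design it for a tuple produced by a random machine.

**Finding the solver.** An inverter finds coins that explain the lineup, but it might favor very unusual coins. To prevent this, we impose as many random hash constraints on the coins as the inverter can satisfy. Only polynomially many explanations are then expected to remain, so a negligible fraction of unusual ones is unlikely to be represented.

### 1.3 Related Works

**The proof through Kolmogorov complexity.** Building on Aaronson [Aar14], the verifier of [CGG+25] compares the log-likelihood of the tuple with its time-bounded universal complexity $uK^t$. The analysis uses a coding theorem, incompressibility, and an argument with KL divergence and Pinsker's inequality. Efficiency comes from two imported theorems: one-sided probability estimation (see [IL90]) and estimation of $uK^t$ [HN23].

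**The proof through universal distinguishers.** The closest work is the revised version [CGG+26], which adds a proof without Kolmogorov complexity for the quantum case. It uses conditional sampling to build a distinguisher for two samplers, and amplifies it by repetition until it is almost optimal. It applies such distinguishers to the marginals of candidate machines, and uses concentration and a union bound over the machines. That approach can also be run classically, using distributional inversion [IL89].

Two ideas in our proof already appear there: using inversion to identify the source of a string, and combining a test for the marginal with concentration. In our proof, however, the test for the marginal occurs only in the analysis. The verifier never computes or approximates it. This removes the amplified distinguishers, the separate test for each machine, and the union bound over machines.

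| | [CGG+25] | [CGG+26] | This paper |
|---|---|---|---|
| Starting tool | two estimation theorems | conditional sampling | an ordinary inverter |
| Verifier | compares two estimates | runs a test for each machine | checks one guess |
| Correctness | incompressibility and accuracy of the estimates | concentration and a union bound | symmetry |

**Sources of our tools.** Comparing data with simulations of the null hypothesis is the Monte Carlo test of Dwass and Barnard [Dwa57, Bar63]. Its formulation as a lineup is due to Buja et al. [BCH+09]. Running a random machine to dominate all samplers is Levin's idea, used for example in [IL90]. The hashed function in Lemma 4.3 is that of Impagliazzo and Luby [IL89], and the lemma is a weak consequence of their theorem. We need only this weak form, and we prove it directly. The language of puzzles comes from Khurana and Tomer [KT24].

### 1.4 Open Problems

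Our hashing lemma uses the coins of the sampler, so it does not apply to quantum samplers. For those we assume the non-existence of distributional one-way puzzles, which are related to ordinary ones by considerably longer arguments [CGG24, MA26]. Does the quantum version of Lemma 4.3 have a short proof from the non-existence of ordinary one-way puzzles?

## 2 Preliminaries

### 2.1 Notations

PPT and QPT abbreviate probabilistic and quantum polynomial time. All algorithms are uniform and receive $1^n$, which we often omit. Integer parameters are polynomially bounded and computable in time $\mathrm{poly}(n)$. Logarithms are in base two, and $[k]=\{1,\dots,k\}$.

We identify a sampler $\mathcal D$ with its output distribution, and write $\mathcal D(x)$ and $\mathcal D(T)$ for the probabilities of a point and a set. The distribution of $s$ independent samples is $\mathcal D^{\otimes s}$. The Shannon entropy is $H(\mathcal D)$, and the statistical distance is $\Delta(\mathcal C,\mathcal D)=\max_T(\mathcal C(T)-\mathcal D(T))$.

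We use Hoeffding's inequality [Hoe63] in the following form. The average of $s$ independent $\{0,1\}$-valued variables exceeds its expectation by $\delta$ or more with probability at most $e^{-2\delta^2s}$.

### 2.2 Cryptography

**Definition 2.1** (Infinitely-Often OWFs). *A polynomial-time computable $f$ is an infinitely-often OWF if the following holds for every PPT $\mathcal J$ and polynomial $p$. For infinitely many $n$, the probability over $u\leftarrow\{0,1\}^n$ that $\mathcal J(1^n,f(u))$ is a preimage of $f(u)$ is at most $1/p(n)$.*

**Lemma 2.2** (Amplification [Yao82]). *Suppose that there are no infinitely-often OWFs. Let $f_n:\{0,1\}^{b(n)}\to\{0,1\}^*$ be uniformly computable in time $\mathrm{poly}(n)$, and let $q$ be a polynomial. Then some PPT algorithm, given $f_n(u)$ for uniform $u$, finds a preimage with probability at least $1-1/q(n)$ for all large $n$.*

The standard proof is in Appendix A. The next theorem is needed only for the converse in Section 4.2.

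**Theorem 2.3** ([HILL99], infinitely-often form). *Suppose that infinitely-often OWFs exist. For every polynomial $L$ there is a polynomial-time $G$, mapping $\kappa$ bits to $L(\kappa)$ bits, with the following property. For every PPT distinguisher and polynomial $p$, the advantage in distinguishing $G(\sigma)$, $\sigma\leftarrow\{0,1\}^\kappa$, from uniform is at most $1/p(\kappa)$ for infinitely many $\kappa$.*

## 3 Definition of Verification

We recall the notions of [CGG+25]. Let $\mathcal D$ output strings of length $m=m(n)\ge1$, and let $\Omega=(\{0,1\}^m)^s$. For a distribution $\mathcal A$ on $\Omega$, let $\mathsf{Marginal}_{\mathcal A}$ be the distribution of a uniformly chosen coordinate of $X\leftarrow\mathcal A$. We abbreviate
$$\Delta_{\mathcal A}:=\Delta(\mathsf{Marginal}_{\mathcal A},\mathcal D).$$

**Definition 3.1** (Adaptive-Verification). *$\mathcal D$ is adaptively-verifiable if, for every $\epsilon:\mathbb N\to(0,1)$ and $c>0$, there is a polynomial $s$ such that for every polynomial $t$ some algorithm $\mathsf{Ver}$ has the following properties.*

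**Correctness:** *For all large $n$, $\mathsf{Ver}$ accepts $X\leftarrow\mathcal D^{\otimes s}$ with probability at least $1-n^{-c}$.*

**Adaptive-Security:** *Let $\mathcal A$ be a $t(n)$-time algorithm with outputs in $\Omega$ and with $\Delta_{\mathcal A}\ge\epsilon(n)$ for all $n$. For all large $n$, $\mathsf{Ver}$ accepts $X\leftarrow\mathcal A$ with probability at most $1-\epsilon(n)+n^{-c}$.*

**Definition 3.2** (Selective-Verification). *$\mathcal D$ is selectively-verifiable if, for all $\epsilon,c,t$ as above, there are a polynomial $s$ and an algorithm $\mathsf{Ver}$ satisfying correctness and the following property.*

**Selective-Security:** *Let $\mathcal A$ be a $t(n)$-time algorithm with outputs in $\{0,1\}^m$ and with $\Delta(\mathcal A,\mathcal D)\ge\epsilon(n)$ for all $n$. For all large $n$, $\mathsf{Ver}$ accepts $X\leftarrow\mathcal A^{\otimes s}$ with probability at most $n^{-c}$.*

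*Remark 3.3.* In [CGG+25], $s$ may depend on $t$ in the adaptive definition too. We fix $s$ first, as their construction does. This is a stronger requirement, and it rules out choosing $s$ so large that the adversary has no time to write its output. In both definitions it suffices to consider integers $c\geq 1$.

## 4 Classical Distribution Verification

This section proves the two directions of Theorem 1.1.

### 4.1 Verification from the Non-Existence of OWFs

**Theorem 4.1.** *Suppose that there are no infinitely-often OWFs. Let $\mathcal D$ be a PPT sampler, $c\ge1$ an integer, $t$ a polynomial, and $s=s(n)\ge n^{2c}(\log n)^2$. Then there is a PPT algorithm $\mathsf{Ver}$ such that*
$$\Pr_{X\leftarrow\mathcal D^{\otimes s}}[\mathsf{Ver}(X)=\top]\ge1-n^{-c}$$
*and, for every $t(n)$-time classical $\mathcal A$ with outputs in $\Omega$ and all large $n$,*
$$\Pr_{X\leftarrow\mathcal A}[\mathsf{Ver}(X)=\top]\le1-\Delta_{\mathcal A}+n^{-c}.$$
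*In particular, $\mathcal D$ is adaptively-verifiable in PPT.*

The proof uses two lemmas, which we prove right after it.

**Lemma 4.2** (Far marginals give a rare set). *For every distribution $\mathcal A$ on $\Omega$ and every $\delta>0$, there is a set $B\subseteq\Omega$ with*
$$\mathcal D^{\otimes s}(B)\le e^{-2\delta^2s}\qquad\text{and}\qquad\mathcal A(B)\ge\Delta_{\mathcal A}-\delta.$$

**Lemma 4.3** (Avoiding rare answers). *Suppose that there are no infinitely-often OWFs. Let $\mathsf{Samp}$ be a PPT algorithm that outputs a puzzle $w$ and an answer $a$, and let $q$ be a polynomial. There is a PPT algorithm $\mathsf{Solve}$ with the following property. For every sequence of sets $E=E_n$ for which $\Pr_{(w,a)\leftarrow\mathsf{Samp}}[(w,a)\in E]$ is negligible,*
$$\Pr_{(w,a)\leftarrow\mathsf{Samp}}[(w,\mathsf{Solve}(w))\in E]\le\frac1{q(n)}\qquad\text{for all large }n.$$

Note that $\mathsf{Solve}$ does not depend on $E$, and that $E$ need not be decidable.

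*Proof of Theorem 4.1.*

**Notations:** Put $\delta=n^{-c}/2$, and let $k$ be the least power of two with $k\ge n^c$.

Let $\mathcal U$ be the following PPT sampler. It picks one of the first $2^{\lfloor\log n\rfloor}$ probabilistic Turing machines uniformly, and runs it on $1^n$ for $t(n)$ steps. It outputs the result if that lies in $\Omega$, and the all-zero tuple otherwise. Every fixed $t(n)$-time $\mathcal A$ is eventually among these machines, so for all large $n$,
$$\mathcal A(X)\le n\cdot\mathcal U(X)\qquad\text{for all }X\in\Omega.\tag{1}$$

The algorithm $\mathsf{Lineup}(X)$ picks $i\leftarrow[k]$, sets $Z_i=X$, and draws $Z_j\leftarrow\mathcal D^{\otimes s}$ independently for $j\ne i$. It outputs the puzzle $Z=(Z_1,\dots,Z_k)$ and the answer $i$.

Let $\mathsf{Samp}$ run $\mathsf{Lineup}$ on $X\leftarrow\mathcal U$. Let $\mathsf{Solve}$ be given by Lemma 4.3 for $\mathsf{Samp}$ and $q=n/\delta$.

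**Construction:**

$\mathsf{Ver}(X)$**:**

1. Run $(Z,i)\leftarrow\mathsf{Lineup}(X)$.
2. Output $\bot$ if $\mathsf{Solve}(Z)=i$, and $\top$ otherwise.

**Correctness:** If $X\leftarrow\mathcal D^{\otimes s}$, then $Z$ consists of $k$ independent honest tuples whatever $i$ is. Thus $i$ is independent of $\mathsf{Solve}(Z)$, and $\mathsf{Ver}$ rejects with probability at most $1/k\le n^{-c}$.

**Adaptive Security:** Fix $\mathcal A$, and take $B$ from Lemma 4.2. Define
$$E:=\{(Z,a):Z_j\in B\text{ for some }j\in[k]\text{ with }j\ne a\}.$$
In an output $(Z,i)$ of $\mathsf{Samp}$, every $Z_j$ with $j\ne i$ is honest. Hence $(Z,i)\in E$ with probability at most $ke^{-2\delta^2s}\le ke^{-(\log n)^2/2}$, which is negligible.

If $X\in B$ and $\mathsf{Ver}$ accepts, then $Z_i\in B$ and $i\ne\mathsf{Solve}(Z)$, so $(Z,\mathsf{Solve}(Z))\in E$. By Lemma 4.3, for all large $n$,
$$\Pr_{X\leftarrow\mathcal U}[X\in B\text{ and }\mathsf{Ver}(X)=\top]\le\delta/n.\tag{2}$$
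By (1), the same event has probability at most $\delta$ when $X\leftarrow\mathcal A$. Therefore
$$\Pr_{X\leftarrow\mathcal A}[\mathsf{Ver}(X)=\top]\le1-\mathcal A(B)+\delta\le1-\Delta_{\mathcal A}+n^{-c}.\tag{3}$$
This proves the theorem. □

*Proof of Lemma 4.2.* Choose $T\subseteq\{0,1\}^m$ with $\mathsf{Marginal}_{\mathcal A}(T)-\mathcal D(T)=\Delta_{\mathcal A}$. Define
$$g(x_1,\dots,x_s):=\frac{|\{j:x_j\in T\}|}{s}-\mathcal D(T),\qquad B:=\{X:g(X)\ge\delta\}.$$
The first bound is Hoeffding's inequality. For the second, we have $g\le\delta+\mathbf 1_B$ everywhere, and so $\Delta_{\mathcal A}=\mathbb E_{X\leftarrow\mathcal A}[g(X)]\le\delta+\mathcal A(B)$. □

*Proof of Lemma 4.3.*

**Notations:** Write $(w(r),a(r))$ for the output of $\mathsf{Samp}$ on coins $r\in\{0,1\}^\ell$. We pad the coins so that $\ell+1$ is a power of two. Let $h$ be a uniformly random affine map $\mathbb F_2^\ell\to\mathbb F_2^\ell$; its values are uniform and pairwise independent. Write $y_{\le j}$ for the first $j$ bits of $y$. For a *level* $j\in\{0,\dots,\ell\}$, define
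$$f(r,h,j):=\big(w(r),\,h,\,j,\,h(r)_{\le j}\big).$$
Put $K=3q(n)$. By Lemma 2.2, some PPT algorithm $\mathcal I$ inverts $f$ on a uniform input with failure probability $\eta\le1/(2K^2(\ell+1))$ for all large $n$.

**Construction:**

$\mathsf{Solve}(w)$**:**

1. Sample $h$ and $y\leftarrow\{0,1\}^\ell$.
2. For each level $j$, run $\mathcal I(w,h,j,y_{\le j})$ and check whether it returns a preimage under $f$.
3. Take the preimage $(r',h,j)$ from the highest successful level, and output $a(r')$. If no level succeeds, output $\bot$.

**Analysis:** Fix a possible puzzle $w$, and let $F=\{r:w(r)=w\}$. Let $\mu_w$ be the fraction of $r\in F$ with $(w,a(r))\in E$. Let $\eta_w$ be the failure probability of $\mathcal I$ on $f(r,h,j)$ for uniform $r\in F$, $h$ and $j$.

Let $j^*$ be the least level for which $\lambda:=|F|/2^{j^*}\le2K$, and consider the set
$$C:=\{r\in F:h(r)_{\le j^*}=y_{\le j^*}\}.$$
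Call $r\in F$ *bad* if $(w,a(r))\in E$, or if $\mathcal I$ fails on $f(r,h,j^*)$ with the coins that $\mathsf{Solve}$ gives it at level $j^*$. Whether $r$ is bad does not depend on $y$.

Suppose that $C$ is nonempty and has no bad element. The query at level $j^*$ equals $f(r,h,j^*)$ for any $r\in C$, so it succeeds. The highest successful level is then at least $j^*$, which forces $r'\in C$. Hence $r'$ is not bad, and $(w,\mathsf{Solve}(w))\notin E$. It remains to bound two probabilities.

- *$C$ is empty.* If $j^*=0$, then $C=F\neq\emptyset$. Otherwise $\lambda>K$ by the minimality of $j^*$. By pairwise independence, $|C|$ has mean $\lambda$ and variance at most $\lambda$. Chebyshev's inequality gives $\Pr[C=\emptyset]\le1/\lambda\le1/K$.
- *$C$ has a bad element.* A uniform level equals $j^*$ with probability $1/(\ell+1)$, so the expected number of bad elements of $F$ is at most $|F|(\mu_w+(\ell+1)\eta_w)$. Each of them lies in $C$ with probability $2^{-j^*}$ over $y$. This event therefore has probability at most $2K(\mu_w+(\ell+1)\eta_w)$.

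Now average over $w$. The mean of $\eta_w$ is $\eta$, and the mean of $\mu_w$ is the negligible quantity $\mu=\Pr[(w,a)\in E]$. For all large $n$,
$$\Pr[(w,\mathsf{Solve}(w))\in E]\le\frac1K+2K\mu+2K(\ell+1)\eta\le\frac3K=\frac1{q(n)}.\qquad\square$$

**Corollary 4.4.** *The conclusion of Theorem 4.1 holds unconditionally if $\mathsf{Ver}$ has an $\mathbf{NP}$ oracle.*

*Proof.* The assumption was used only to obtain $\mathcal I$. With an $\mathbf{NP}$ oracle, prefix search finds a preimage under $f$ whenever one exists. □

*Remark 4.5* (Exponentially small correctness error). Definition 3.1 does not require this, but it follows by repetition. Take $R\ge n^{2c+1}$ blocks of $s$ samples, with $R$ a power of two. Run $\mathsf{Ver}$ independently on each block, and reject if the fraction $\phi$ of rejected blocks is at least $2n^{-c}$. By Hoeffding's inequality, honest samples are rejected with probability at most $e^{-2n}$.

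For security, choose $\mathsf{Ver}$ for a time bound that covers running $\mathcal A$ and outputting a random block. That sampler has the same average marginal as $\mathcal A$, so $\mathbb E[\phi]\ge\Delta_{\mathcal A}-n^{-c}$. Since $\phi\le1$, the rejection probability is at least $\Delta_{\mathcal A}-3n^{-c}$. Increasing $c$ by one absorbs the factor 3.

### 4.2 Hardness of Verification from OWFs

**Theorem 4.6.** *Suppose that infinitely-often OWFs exist. Let $\mathcal D$ be a PPT sampler with $H(\mathcal D)\ge n^\gamma$ for some constant $\gamma>0$ and all large $n$. Then $\mathcal D$ is neither adaptively- nor selectively-verifiable in PPT.*

As in [CGG+25, Theorem 5.10], the adversary runs $\mathcal D$ on pseudorandom coins.

*Proof of Theorem 4.6.* Fix an integer $d>1/\gamma$, and put $\kappa=\lfloor n^{1/d}\rfloor$. Since $n<(\kappa+1)^d$, the sampler $\mathcal D(1^n)$ uses at most $L(\kappa)$ coins for some polynomial $L$. Take $G$ from Theorem 2.3, and let $\mathcal A$ output $\mathcal D(1^n;G(\sigma))$ for $\sigma\leftarrow\{0,1\}^\kappa$.

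**Statistically Far:** The support $S$ of $\mathcal A$ has at most $2^\kappa$ elements. Conditioning on whether a sample of $\mathcal D$ lies in $S$ gives
$$n^\gamma\le H(\mathcal D)\le1+\kappa+m\,(1-\mathcal D(S))\le1+\kappa+m\,\Delta(\mathcal A,\mathcal D).$$
Thus $\Delta(\mathcal A,\mathcal D)\ge\epsilon:=1/(2m)$ for all large $n$. At the finitely many remaining lengths, let $\mathcal A$ output a hardwired $m$-bit string of least probability under $\mathcal D$. The bound then holds for all $n$.

**No Verifier Exists:** Choose $c$ with $n^{-c}\le\epsilon/3$ for all large $n$, and suppose that $\mathcal D$ is verifiable in either sense. In the selective case, let $t$ bound the running time of $\mathcal A$. In the adaptive case, let $t$ bound that of $\mathcal A^{\otimes s}$, whose average marginal is $\mathcal A$. Either way, for all large $n$, $\mathsf{Ver}$ accepts $\mathcal D^{\otimes s}$ with probability at least $1-\epsilon/3$, and $\mathcal A^{\otimes s}$ with probability at most $1-2\epsilon/3$.

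We now distinguish $G$ from uniform. Given $1^\kappa$ and $u\in\{0,1\}^{L(\kappa)}$, set $n=\kappa^d$ and pick $i\leftarrow[s]$. Run $\mathsf{Ver}$ on $i-1$ samples of $\mathcal D$, followed by $\mathcal D(1^n;u)$, followed by $s-i$ samples of $\mathcal A$. The differences between consecutive hybrids telescope, so the advantage is at least $\epsilon/(3s)$ for all large $\kappa$. This is inverse polynomial in $\kappa$, which contradicts Theorem 2.3. □

## 5 Quantum Distribution Verification

This section extends the argument to quantum samplers and adversaries. Following [CGG+25], a $t$-time quantum sampler is a classical machine that prints a quantum circuit within $t$ steps; the circuit is then run and measured. We fix a finite gate set with polynomial-time computable entries.

Define $\mathcal U$ as before, except that it runs the circuit printed by the chosen machine. An invalid circuit or output again gives the all-zero tuple. Then $\mathcal U$ is QPT, and (1) holds for every $t(n)$-time quantum $\mathcal A$.

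### 5.1 Verification with a PP Oracle

**Theorem 5.1.** *For QPT $\mathcal D$ and quantum $\mathcal A$, the bounds of Theorem 4.1 are achieved unconditionally, for all large $n$, by a deterministic polynomial-time verifier with a $\mathbf{PP}$ oracle.*

Together with Corollary 4.4, this gives Theorem 1.2. We use the following standard fact.

**Theorem 5.2** ([FR99]). *For every QPT sampler $\mathcal Q$ and polynomial $b$, the probability $\mathcal Q(x)$ can be computed from $(1^n,x)$ to within $2^{-b(n)}$ in deterministic polynomial time with a $\mathbf{PP}$ oracle.*

The computation is exact for rational gate entries. Other entries are first rounded to polynomially many bits.

*Proof of Theorem 5.1.* Put $\mathcal P=\mathcal D^{\otimes s}$, $k=2n^c$ and $\tau=2^{-n}/|\Omega|$. The verifier computes $u$ and $p$ within $\tau$ of $\mathcal U(X)$ and $\mathcal P(X)$ respectively, and accepts if $u\le kp$.

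**Correctness:** Every rejected $X$ has $\mathcal P(X)\le\mathcal U(X)/k+2\tau$. Summing, the rejection probability is at most $1/k+2^{1-n}\le n^{-c}$ for all large $n$.

**Adaptive Security:** Take $B$ from Lemma 4.2 with $\delta=n^{-c}/2$. Every accepted $X$ has $\mathcal U(X)\le k\mathcal P(X)+(k+1)\tau$. The accepted part of $B$ therefore has $\mathcal U$-probability at most $k\mathcal P(B)+(k+1)2^{-n}$, which is negligible. This gives (2), and (3) follows as before. □

### 5.2 Verification from the Non-Existence of Distributional One-Way Puzzles

**Definition 5.3** ([CGG24], infinitely-often form). *A QPT sampler of classical pairs $(w,a)$ is an infinitely-often distributional one-way puzzle if there is a polynomial $p$ such that every QPT $\mathsf{Ext}$ satisfies $\Delta\big((w,a),(w,\mathsf{Ext}(w))\big)>1/p(n)$ for infinitely many $n$.*

The non-existence of these puzzles is the conditional sampling property that [CGG+26] obtains from the non-existence of ordinary one-way puzzles through [CGG24]. See also [MA26] for a reduction that covers uniform adversaries.

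*Proof of Theorem 1.3.* Let $\mathsf{Samp}$ be QPT and let $q$ be a polynomial. By assumption, some QPT $\mathsf{Ext}$ achieves distance at most $1/(2q(n))$ for all large $n$. If $\Pr[(w,a)\in E]$ is negligible, it follows that $\Pr[(w,\mathsf{Ext}(w))\in E]\le1/q(n)$ for all large $n$.

Thus the conclusion of Lemma 4.3 holds for QPT samplers with $\mathsf{Solve}=\mathsf{Ext}$. The proof of Theorem 4.1 now applies unchanged, with the quantum $\mathcal U$. □

## A Proof of Lemma 2.2

*Proof.* This is Yao's direct product argument. Put $R=nq(n)$ and $g_n(u_1,\dots,u_R)=(f_n(u_1),\dots,f_n(u_R))$. Pad the input of $g_n$ to length $n^d$ for a sufficiently large constant $d$, and append the input length to the output. The $g_n$ are then restrictions of a single polynomial-time function, which is not an infinitely-often OWF. Hence some PPT $\mathcal J$ inverts $g_n$ with probability greater than $1/p$ for a polynomial $p=p(n)$ and all large $n$.

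To invert $v=f_n(u)$, make $2nRp$ independent attempts for each position $j\in[R]$. An attempt places $v$ at position $j$, fills the other positions with images of fresh uniform inputs, and runs $\mathcal J$. Output any preimage of $v$ found in this way.

Call $u$ *hard* if, for every $j$, the success probability of $\mathcal J$ conditioned on $u_j=u$ is below $1/(2Rp)$. If $u$ is not hard, our inverter fails with probability at most $e^{-n}$.

Let $\beta$ be the fraction of hard inputs. Splitting according to whether some $u_j$ is hard gives
$$\frac1p<\Pr[\mathcal J\text{ succeeds}]\le(1-\beta)^R+R\cdot\frac1{2Rp}\le e^{-\beta R}+\frac1{2p}.$$
Thus $\beta\le\ln(2p)/(nq(n))$. The total failure probability is at most $\beta+e^{-n}$, which is at most $1/q(n)$ for all large $n$. □
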